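# Distributed Nash Equilibrium Seeking under Adversarial Bit Errors: The Threshold for Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when Nash equilibrium seeking at finite bandwidth can converge exponentially although bits are corrupted. The games are $\mu$-strongly monotone and $\theta$-Lipschitz, with known constants $\mu<\theta$ and a known bound on the equilibrium. The network is fixed, synchronous and strongly connected, and an adversary may flip a long-run fraction $\delta_e$ of the bits on link $e$. Let $\Lambda$ be the value of the cut relaxation of the shortest strongly connected subnetwork, with the $\delta_e$ as link lengths. Exponential convergence in all such games is possible if and only if $\Lambda<1/2$. In that case a deterministic algorithm achieves it at any positive bandwidth. If $\Lambda>1/2$ and the links with $\delta_e<1/2$ are strongly connected, the optimal worst-case error is $\exp(-\Theta(\ln^2t))$ at every finite bandwidth, even with randomization. If those links are not strongly connected, convergence cannot be guaranteed.

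## 1. Introduction

Noncooperative games describe networks of decision-makers with separate objectives. In distributed Nash equilibrium (NE) seeking, each player knows only its own cost and talks only to its neighbors. For strongly monotone games with Lipschitz gradients, exponential convergence is well understood when real numbers can be exchanged (Ye & Hu, 2017; Gadjov & Pavel, 2019).

Real links carry bits. Nekouei, Nair and Alpcan (2016) analyzed gradient play with quantized broadcasts. Chen, Ma, Liang and Li (2021) treated connected graphs. They obtained exponential convergence at any positive bandwidth, with an affine bound on the bandwidth needed for a given rate. Ren et al. (2026) reduced the size of each message.

These results assume that every bit arrives intact. In the scheme of Chen et al., encoder and decoder each accumulate the transmitted increments, so one flipped bit leaves a permanent offset between them. Yet narrow links, such as underwater ones, are often unreliable. This raises three questions: i) How many errors can exponential convergence survive on a given network? ii) Can extra bandwidth compensate for more errors? iii) What convergence remains when there are too many?

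Work on denial of service (De Persis & Tesi, 2015; Feng et al., 2021) concerns lost packets, which the receiver notices. Undetected errors are the subject of interactive coding, begun by Schulman (1996). Over a fixed horizon, two parties on a binary channel can tolerate a total error fraction up to $1/6$ (Gupta & Zhang, 2022). Ghaffari and Haeupler (2014) and Braverman and Efremenko (2017) determined what two parties can tolerate if they may output a short list.

The closest work on networks is by Hoza and Schulman (2016). They found the tolerable per-link error rate within a factor of two, using exponential overhead. Their scheme with linear overhead is optimal within a constant factor among black-box schemes. These results give neither an exact network threshold nor a lower bound for monotone games.

The main contributions, all under Assumptions 1–3 below, are as follows.

1) If a linear program $\Lambda(\delta)$ in the link error rates has value below $1/2$, a deterministic algorithm converges exponentially, at a rate proportional to the bandwidth.

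2) If $\Lambda(\delta)\ge1/2$, no algorithm of finite bandwidth converges exponentially in all games, even with shared random bits hidden from the adversary.

3) If $\Lambda(\delta)>1/2$ and the links with $\delta_e<1/2$ are strongly connected, the optimal worst-case error is $\exp(-\Theta(\ln^2t))$. Thus the best convergence falls directly from exponential to quasi-polynomial.

Section 2 formulates the problem, Section 3 designs the algorithm, and Section 4 proves the results. Section 5 gives an example and Section 6 concludes. Two longer proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbf e_1$ is the first unit vector, and $\log=\log_2$. Positive constants $c,C$ and those in $O(\cdot)$ depend only on the graph, the error rates, the dimensions and $\theta/\mu$. They may change from line to line.

## 2. Problem statement

The players form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Player $i$ has an action $x_i\in\mathbb R^{n_i}$ and a private cost $J_i(x_i,x_{-i})$. Put $n=\sum_in_i$. A profile $x^*$ is a NE if each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$. The game mapping is $F(x)=\mathrm{col}\{\nabla_{x_i}J_i(x)\}_{i\in\mathcal V}$.

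**Assumption 1.** Each $J_i$ is convex and continuously differentiable in $x_i$.

**Assumption 2.** $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz, where $0<\mu<\theta$.

The NE is then the unique zero of $F$, and
$$\mu\|x-x^*\|\le\|F(x)\|\le\theta\|x-x^*\|.\tag{1}$$

**Assumption 3.** $\|x^*\|_\infty\le M$.

The players communicate over a strongly connected digraph $\mathcal G=(\mathcal V,\mathcal E)$. An undirected edge counts as two links. Each link carries one bit per *slot*, and a slot lasts $1/\mathcal B$ seconds, where $\mathcal B$ is the *bandwidth*. Slots are counted from a common origin. "Time $k$" means the end of slot $k$, whereas $t$ is measured in seconds.

**Definition 1.** Let $\delta\in[0,1]^{\mathcal E}$. A pattern of flipped bits is *admissible* if, on every link $e$,
$$\limsup_{k\to\infty}\frac1k\,\#\{\text{flipped bits among the first }k\}\le\delta_e .$$

The pattern may be chosen with knowledge of the game and the algorithm. Receivers are not told which bits were flipped.

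An *algorithm* specifies the bits that player $i$ sends and its estimate $\boldsymbol x^i(t)$ of $x^*$. The $i$th block of this estimate is the action $x_i(t)$. Both are arbitrary measurable functions of time, of $J_i$, and of the bits received so far. A randomized algorithm may also use private and shared random bits. The graph, the dimensions, $\mu,\theta,M$ and $\delta$ are known to all players.

**Definition 2.** For $\emptyset\ne S\subsetneq\mathcal V$, let $\partial S$ be the set of links leaving $S$. The *noise length* of the network is
$$\Lambda(\delta)=\min\Big\{\sum_e\delta_ey_e:\ y\ge0,\ \sum_{e\in\partial S}y_e\ge1\ \text{ for all }S\Big\}.\tag{2}$$

**Remark 1.** With $y_e\in\{0,1\}$, (2) would select the strongly connected subnetwork of least total error rate. For an undirected graph with symmetric rates, $\Lambda$ is the Held–Karp bound for the travelling salesman problem in the shortest-path metric (Goemans & Bertsimas, 1993). This fact is not used below.

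## 3. Algorithm design

The algorithm protects a noiseless protocol. The players first answer many possible histories, because they cannot tell which is real. They identify the real one afterwards.

### 3.1 Refinement without noise

**Lemma 1.** *Under Assumptions 1–3, for integers $Q\ge2$ and $R\ge1$ there is a noiseless protocol with $R$ rounds, in each of which every player broadcasts at most $Q^C$ bits. Its transcript determines a point $z$ with $\|z-x^*\|_\infty\le MQ^{-R}$.*

*Proof.* Suppose all players know that $\|z-x^*\|_\infty\le r$. Initially $z=0$ and $r=M$. Put $g=r/(Q\lceil2\sqrt n\theta/\mu\rceil)$, and cover this cube by the grid $z+g\mathbb Z^n$.

Each player broadcasts its components of $F$ at all grid points in the cube, rounded to multiples of $\theta g$. There are $O(Q^n)$ values, and by (1) each takes $O(\log Q)$ bits. The rounding error in $F$ is at most $\theta\sqrt ng/2$.

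At the grid point nearest to $x^*$, the rounded vector has norm at most $\theta\sqrt ng$. So the first grid point $z'$ that minimizes this norm has $\|F(z')\|\le\frac32\theta\sqrt ng$. By (1), $\|z'-x^*\|\le r/Q$. ∎

Messages are padded to a common length. Out-of-range values are clipped, so each player has a reply to every transcript, true or false.

For $Q=2$, interleave the players' bits. The protocol becomes a complete binary tree of depth $D\le CR$, in which nodes at depth $d$ belong to player $1+(d\bmod N)$. The *label* of a node is the bit that its owner would send there. Following the labels from the root gives the *true path*, whose leaf determines $z$.

### 3.2 Block codes and stages

Let $y$ attain the minimum in (2). Fix $\varepsilon\in(0,1/4)$ so small that:

- $\delta_e<1/2$ implies $\delta_e+3\varepsilon\le1/2-\varepsilon$;
- $\delta_e<1/4$ implies $\delta_e+3\varepsilon\le1/4-\varepsilon$;
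- $\Lambda(\delta)<1/2$ implies $\sum_ey_e(\delta_e+3\varepsilon)<1/2-\varepsilon$.

The next lemma combines the classical Gilbert and Johnson bounds.

**Lemma 2.** *For every $m$ there is a code of $m$ bits into $m\lceil\varepsilon^{-4}\rceil$ bits that corrects a fraction $1/4-\varepsilon$ of errors. Moreover, at most $\ell_0=\lceil1/(2\varepsilon^2)\rceil$ codewords lie within relative distance $1/2-\varepsilon$ of any word.*

*Proof.* By Hoeffding's inequality, a ball of relative radius $1/2-\varepsilon^2$ contains at most a fraction $e^{-2m}$ of all words. Greedy selection therefore gives $2^m$ codewords at relative distance at least $1/2-\varepsilon^2$. This proves the first claim.

View words as unit vectors with entries of equal modulus. Distinct codewords have inner product at most $2\varepsilon^2$. If $\ell$ of them have inner product at least $2\varepsilon$ with one word, their sum gives $(2\varepsilon\ell)^2\le\ell+2\varepsilon^2\ell^2$. Hence $\ell\le\ell_0$. ∎

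A *stage* is a block of consecutive slots. A stage starting at time $k$ is *long* if it lasts at least $k/\varepsilon$ slots.

For an admissible pattern there is $k_0$ such that, for $k\ge k_0$, link $e$ has at most $(\delta_e+\varepsilon)k$ errors by time $k$. Consequently,
$$\text{a long stage starting at a time }k\ge k_0\text{ has error fraction at most }\delta_e+3\varepsilon\text{ on link }e.\tag{3}$$

After time $k_0$, one long stage therefore performs any of the following deliveries. Each ends by time $C(k+m)$ if it starts at time $k$.

- **(D1)** If $\delta_e<1/2$, it delivers a list of at most $\ell_0$ strings that contains a given $m$-bit message.
- **(D2)** If $\delta_e<1/2$, it delivers one bit exactly, by repetition and majority.
- **(D3)** If $\delta_e<1/4$, it delivers $m$ bits exactly.

A list of bounded size that contains the sender's string can be *resolved* as follows. For each pair of listed strings, the receiver names a position where they differ. The sender returns its bits at these positions, and only the true string agrees with all of them. This needs exact delivery of a question of $O(\log(2m))$ bits and an answer of $O(1)$ bits. Feedback is used in a similar way by Gupta, Guruswami and Zhang (2023).

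### 3.3 A tree code

Let $h$ map nonempty words over an alphabet $\Gamma$ to symbols of an alphabet $\Xi$. Given sets $U_1,U_2,\ldots\subset\Xi$, a word $w$ of length $s$ is a *hit* if $h(w)\in U_s$. It is *plausible* if, for every $0\le a<s$, at least $\alpha(s-a)$ of its prefixes of lengths $a+1,\dots,s$ are hits.

The next lemma is a version of the list-decodable tree codes of Braverman and Efremenko (2017).

**Lemma 3.** *Given $\alpha\in(0,1)$, an integer $\ell\ge1$ and a finite $\Gamma$, there is a finite $\Xi$ with the following property. For every $L$ there is a map $h$ such that, for all $U_1,\dots,U_L$ of size at most $\ell$, at most $2\ell L/\alpha$ words of length at most $L$ are plausible.*

*Proof.* The prefixes of the plausible words form a rooted tree, say with $m$ non-root nodes. Build it by adding the plausible words one at a time. Each addition contributes a terminal segment of a plausible word, so at least $\alpha m$ nodes are hits.

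Choose the values of $h$ independently and uniformly, and let $m\ge2\ell L/\alpha$. Enlarging the sets only adds hits, so it suffices to consider $|\Xi|^{\ell L}\le|\Xi|^{\alpha m/2}$ choices of them. There are at most $(4|\Gamma|)^m$ rooted trees and $2^m$ sets of hits. Hence the probability that some tree of size $m$ has at least $\alpha m$ hits is at most
$$\big(8|\Gamma|\,\ell^\alpha\,|\Xi|^{-\alpha/2}\big)^m.$$
For large $|\Xi|$ this is at most $3^{-m}$. The sum over $m$ is less than one. ∎

### 3.4 The search stage

Assume $\Lambda(\delta)<1/2$.

**Parameter design.** Define, in this order,
$$\alpha=\frac14\Big(1-\sum_e\frac{y_e(\delta_e+3\varepsilon)}{1/2-\varepsilon}\Big),\qquad W=\Big\lceil\frac N{2\alpha}\Big\rceil,\qquad \ell_1=(1+N\ell_0)^W,\qquad \ell_2=\Big\lceil\frac{4N^2\ell_1}{\alpha^2}\Big\rceil,$$
$$P=\ell_2^N,\qquad K=\Big\lceil\frac{8NP}\alpha\Big\rceil,\qquad c_0=N+\lceil\log K\rceil+3,\qquad b=\Big\lceil\frac{8(N+c_0)}\alpha\Big\rceil .$$

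The stage has $L\ge8D/\alpha$ *steps*. Each player has $K$ registers, initially empty. An occupied register holds one of the player's nodes, a positive counter, and a description of the node. Step $s$ has four parts.

**(i) Announcing.** Each occupied register emits the next $b$ bits of its description and marks whether they are the first piece. When a description is complete, the node is *announced* and the register is emptied.

The emissions of all registers form one letter of an alphabet $\Gamma$ of size $(1+2^{b+1})^K$. The player's *history* is its word of $s$ letters. Take $\Xi$ and $h$ from Lemma 3 with $\ell=\ell_1$.

**(ii) Flooding.** Player $i$ starts with the set containing the single pair $(i,h(\text{its history}))$. The step consists of $W$ blocks of equal, constant length.

In block $j$, each player sends its current set to its out-neighbors as one codeword of Lemma 2. It list-decodes each incoming block at radius $1/2-\varepsilon$. It adds the pairs of every decoded message that is a set of at most $(1+N\ell_0)^{j-1}$ pairs. Thus its set never exceeds $\ell_1$ pairs.

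**(iii) Decoding.** For each other player, let $U_s$ be the set of symbols paired with that player. Keep the plausible words of length $s$ if there are at most $\ell_2$ of them. Otherwise keep none.

Combine the player's own history with one kept word for each other player. Read off the announced labels, ignoring malformed or conflicting descriptions, and follow them from the root to the first unannounced node. If that node exists and is the player's own, the player *requests* it. After duplicates are removed there are at most $P$ requests.

**(iv) Updating.** Process the requests one by one.

- If the node is in a register, increase its counter by one.
- Otherwise, if a register is empty, put the node there with counter one.
- Otherwise an *overflow* occurs. Reject the request, decrease all $K$ counters by one, and empty the registers whose counters reach zero.

**Descriptions.** Suppose $v$ enters a register at the end of step $s$. If its depth is at least $N$, its ancestor $u$ that is $N$ levels higher has the same owner. That ancestor has already been announced, say in step $s-a$. The description of $v$ consists of a type bit, $a$ in unary, the register that announced $u$, the $N$ bits leading from $u$ to $v$, and the label of $v$.

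A node of depth less than $N$ is described by the type bit, its address and its label, and we set $a=0$. Descriptions are self-delimiting and have length at most $a+c_0$. A true history therefore determines all nodes announced in it, with their correct labels.

**Remark 2.** Announcing a subtree by pointers comes from Braverman and Rao (2014). Rule (iv) is the frequent-items algorithm of Misra and Gries (1982). Here it prevents false requests from displacing the true one too often. The list sizes $\ell_1,\ell_2$ do not depend on $\Gamma$, so the choice of parameters is not circular.

## 4. Main results

Subsection 4.1 treats $\Lambda(\delta)<1/2$. Subsection 4.2 shows that this condition is necessary and describes what happens without it.

### 4.1 Convergence analysis

The following lemma is proved in the Appendix.

**Lemma 4.** *Let $\Lambda(\delta)<1/2$. If the search stage is long and starts at a time $k\ge k_0$, then every internal node of the true path is announced by its end.*

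It remains to tell all players what was really announced.

**Lemma 5.** *Let $\Lambda(\delta)<1/2$. Starting at a time $k\ge k_0$, any player can deliver $m$ bits exactly to any other player by time $C(k+m)$.*

*Proof.* Define the *safe* links as the smallest set satisfying two rules. A link with $\delta_e<1/4$ is safe. A link with $\delta_e<1/2$ is safe if a path of safe links leads from its head to its tail.

Every safe link can deliver $m$ bits exactly by time $C(k+m)$. For the first rule this is (D3). For the second, use (D1) and resolve the list. The question travels back along the safe path, and the answer is sent by (D2).

It suffices to show that the safe links are strongly connected. Suppose not. Choose a strong component $S_1$ that no safe link enters. Choose a strong component $S_2$, reachable from $S_1$ by safe links, that no safe link leaves. The two may coincide.

Links entering $S_1$ or leaving $S_2$ have $\delta_e\ge1/4$. A link that does both has a safe path from its head to its tail. As it is not safe, it has $\delta_e\ge1/2$. Hence
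$$\Lambda(\delta)\ge\frac14\sum_{e\in\partial(\mathcal V\setminus S_1)}y_e+\frac14\sum_{e\in\partial S_2}y_e\ge\frac12,$$
a contradiction. ∎

**Theorem 1.** *Let $\Lambda(\delta)<1/2$. For every bandwidth $\mathcal B>0$ there is a deterministic algorithm with the following property. For every admissible pattern there is $t_0$ such that, in every game satisfying Assumptions 1–3,*
$$\|\boldsymbol x^i(t)-x^*\|_\infty\le Me^{-c\mathcal Bt}\qquad(i\in\mathcal V,\ t\ge t_0).$$

*Proof.* An *attempt* starting at time $k\ge2$ uses the tree of Lemma 1 with $Q=2$ and $R=k$. It runs the search stage with $L=\lceil\max\{8D/\alpha,\,k/\varepsilon\}\rceil$ steps, so the stage is long. Each player then sends its history, of $O(k)$ bits, to every other player by Lemma 5.

The attempt ends by time $Ck$. If $k\ge k_0$, Lemma 4 shows that all players obtain the true leaf. They thus know $x^*$ within $M2^{-k}$.

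Run attempts back to back, and let $\boldsymbol x^i(t)$ be the result of the last completed one. That attempt started after time $\mathcal Bt/C^2$. For large $t$ it is correct, and the error is at most $M2^{-\mathcal Bt/C^2}$. ∎

**Remark 3.** Below the threshold, bandwidth $C\gamma$ suffices for rate $\gamma$. So both conclusions of Chen et al. (2021) survive the errors.

For two players the condition is $\delta_{12}+\delta_{21}<1/2$, which allows equal rates up to $1/4$. This does not contradict the fixed-horizon limit of $1/6$. Definition 1 bounds running averages, so a later and longer stage can settle what an earlier one left open. Spencer and Winkler (1992) observed a similar effect for searching with lies.

### 4.2 Quantitative analysis beyond the threshold

Given integers $Q_1,Q_2,\ldots\ge2$, consider an infinite tree whose levels $l=1,2,\ldots$ belong cyclically to players $1,\dots,N$. The $s$th group of $N$ levels has arity $Q_s$. A label selects one child of a node, and each player knows the labels on its own levels. Let $\omega^*$ be the true path.

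**Lemma 6.** *One can assign a cost $J_i$ to each labelling of player $i$'s levels so that every resulting game satisfies Assumptions 1–3. Moreover, there are numbers*
$$\rho_s\ge M\exp\Big(-C\sum_{j\le s}\ln Q_j\Big)$$
*such that, for every $i$, any point at distance less than $\rho_s$ from $x_i^*$ determines the first $sN$ digits of $\omega^*$.*

*Proof.* Put $\kappa=(\theta-\mu)/(\theta+\mu)$ and $\lambda=\kappa/2$. Let $q_l$ be the arity at level $l$. Define weights by
$$\beta_1=\frac M{2q_1},\qquad \beta_{l+1}=\frac{\lambda^N\beta_l}{4q_{l+1}}.$$
Let $d(i,l)\in\{0,\dots,N-1\}$ be the residue of $i-l$ modulo $N$. For a path $\omega$ with digits $0\le\omega_l<q_l$, set
$$X_i(\omega)=\sum_l\omega_l\,\beta_l\,\lambda^{d(i,l)}\in[0,M].$$
We have $\sum_{j>l}q_j\beta_j\le\lambda^N\beta_l/3$. So if $\omega$ and $\omega'$ first differ at level $l$, then
$$\frac23\le\frac{|X_i(\omega)-X_i(\omega')|}{|\omega_l-\omega_l'|\,\beta_l\,\lambda^{d(i,l)}}\le\frac43.\tag{4}$$

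Suppose both paths obey all labels of player $i$. Then level $l$ is not owned by $i$, so $d(i,l)=d(i-1,l)+1$, with player indices taken cyclically. By (4), the map $X_{i-1}(\omega)\mapsto X_i(\omega)$ on such paths is well defined and $\kappa$-Lipschitz. Extend it to a $\kappa$-Lipschitz function $f_i:\mathbb R\to\mathbb R$, which depends only on player $i$'s labels.

Writing $x_{i-1,1}$ for the first coordinate of $x_{i-1}$, let
$$J_i(x)=\frac{\theta+\mu}4\,\big\|x_i-f_i(x_{i-1,1})\,\mathbf e_1\big\|^2.$$
Then $F=\frac{\theta+\mu}2(\mathrm{Id}-\Phi)$ with $\Phi$ $\kappa$-Lipschitz, which gives Assumption 2. The NE is $x_i^*=X_i(\omega^*)\mathbf e_1$. By (4), the last claim holds with $\rho_s=\lambda^N\beta_{sN}/3$. ∎

The next lemma is proved in the Appendix by round elimination (Miltersen et al., 1998; Sen & Venkatesh, 2008).

**Lemma 7.** *Let all labels be independent and uniform. Suppose the players write on a common blackboard in $r\ge0$ turns. In turn $s$, only the players of a prescribed proper subset of $\mathcal V$ write, in a prescribed order and at most $m_s$ bits in total. Each bit depends only on its writer's labels and the blackboard. Then a given player can name the first $(r+1)N$ digits of $\omega^*$ with probability at most*
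$$\frac1{Q_{r+1}}+\sum_{s=1}^r\sqrt{m_s/Q_s}.$$

**Theorem 2.** *Let $\Lambda(\delta)\ge1/2$. Put $p=2$ if $\Lambda(\delta)>1/2$, and $p=3$ if $\Lambda(\delta)=1/2$. For every algorithm of finite bandwidth $\mathcal B$, there are a game satisfying Assumptions 1–3 and an admissible pattern for which*
$$\|x_1(t)-x_1^*\|\ge M\exp\big(-C\ln^p(\mathcal Bt)\big)\quad\text{for arbitrarily large }t.$$
*For a randomized algorithm this holds with probability at least $1/2$.*

*Proof.* **The noise.** By duality for (2), there are $\pi_S\ge0$ with
$$\sum_S\pi_S=\Lambda,\qquad\sum_{S:\,e\in\partial S}\pi_S\le\delta_e\quad(e\in\mathcal E).$$
Let $T_0=0$. For $j\ge1$, let $T_j=\lceil(2\Lambda)^j\rceil$ if $\Lambda>1/2$, and $T_j=\lceil e^{\sqrt j}\rceil$ if $\Lambda=1/2$. In both cases $T_j/T_{j-1}\to2\Lambda$ and $j=O(\ln^{p-1}T_j)$.

Split the slots in $(T_{j-1},T_j]$ into consecutive intervals, one for each $S$ and possibly empty. Give the interval of $S$ a length within one of $(T_j-T_{j-1})\pi_S/\Lambda$. During that interval, *jam* $\partial S$: flip each bit on these links independently with probability $1/2$. No other bit is flipped.

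By time $T_j$, link $e$ has been jammed in at most $\delta_eT_j/\Lambda+j2^N$ slots. The fraction of jammed slots therefore has upper limit at most $2\delta_e$. By the strong law of large numbers, the pattern is almost surely admissible.

**Reduction to turns.** Take the game of Lemma 6 with random labels. The bits received in jammed slots are uniform and independent of the labels and of the algorithm's random bits. Condition on both kinds of bits.

In the interval of $S$, nothing sent by $S$ during that interval reaches $\mathcal V\setminus S$. So we may first write on a blackboard all bits that $\mathcal V\setminus S$ sends in the interval, and then all bits that $S$ sends. Each interval thus gives two turns of the kind in Lemma 7.

For a turn $s$ arising from $(T_{j-1},T_j]$, put $m_s=|\mathcal E|T_j$ and $Q_s=100s^4m_s$. The bound in Lemma 7 is then less than $1/2$ for every $r$.

**The error.** By time $T_j$ there have been $r=O(j)$ turns, and $\ln Q_s=O(\ln T_j)$ for $s\le r+1$. By Lemmas 6 and 7, with probability at least $1/2$ the error of $x_1$ at time $T_j$ is at least
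$$\rho_{r+1}\ge M\exp(-Cj\ln T_j)\ge M\exp(-C\ln^pT_j).$$
By the reverse Fatou lemma, with probability at least $1/2$ this happens for infinitely many $j$. By Fubini's theorem we may fix the labels and an admissible pattern. ∎

**Theorem 3.** *Consider the games satisfying Assumptions 1–3.*

*(a) Suppose the links with $\delta_e<1/2$ form a strongly connected graph on $\mathcal V$. For every $\mathcal B>0$ there is a deterministic algorithm such that, for every game, every admissible pattern and all large $t$,*
$$\|\boldsymbol x^i(t)-x^*\|_\infty\le M\exp\big(-c\ln^2(\mathcal Bt)\big)\qquad(i\in\mathcal V).$$

*(b) Otherwise, for every algorithm there are a game and an admissible pattern for which, with probability at least $1/2$, the actions do not converge to $x^*$.*

*Proof.* (a) Use only the links with $\delta_e<1/2$. Apply (D1) along fixed paths, with each relay forwarding its whole list. In $O(1)$ long stages, every player obtains, for every other player, a list of bounded size containing that player's message. Call this a *list broadcast*.

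An attempt starting at time $k\ge2$ uses Lemma 1 with $R=\lceil\log k\rceil$ and $Q=2^R$. Each player keeps a table of transcripts together with its replies to them. Initially the table contains only the reply to the empty transcript.

Repeat the following $R-1$ times. List-broadcast the tables. For each combination of listed tables and its own, a player follows the transcript for as many complete rounds as the tables allow. If fewer than $R$ rounds result, it adds its reply to that transcript to its table.

When $k\ge k_0$, the true combination is always present. So each repetition extends the part of the true transcript covered by the tables, and at the end all $R$ rounds are covered. A table has $O(R)$ entries and hence $2^{O(R)}$ bits.

List-broadcast the final tables and resolve the lists. The questions and answers have $O(R)$ bits and are relayed bit by bit with (D2). All players now know the true transcript, and hence $x^*$ within $M2^{-R^2}$.

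The attempt has $O(R)$ long stages with messages of $2^{O(R)}$ bits, so it ends by time $k^C$. Run attempts back to back. The last completed one started after time $(\mathcal Bt)^{1/C^2}$, which gives the bound.

(b) Some $\partial S$ contains only links with $\delta_e\ge1/2$. Jam it forever, which is almost surely admissible. In the game of Lemma 6 with random labels, the action of a player $i\notin S$ is independent of the labels of $S$.

One of the first $N$ levels belongs to $S$. So at each time the error of player $i$ is at least $\rho_1$ with probability at least $1-1/Q_1\ge1/2$. Conclude as in Theorem 2. ∎

**Remark 4.** By Theorems 1 and 2, exponential convergence in all games of the class is possible exactly when $\Lambda(\delta)<1/2$. For $\Lambda(\delta)>1/2$, Theorems 2 and 3(a) match up to the constant in the exponent. At $\Lambda(\delta)=1/2$ a gap between $\ln^2t$ and $\ln^3t$ remains.

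## 5. An example

Consider the energy consumption game of Ye and Hu (2017), in the five-player form used by Chen et al. (2021):
$$J_i(x)=a_i\|x_i-b_i\|^2+x_i^{\top}\Big(\eta\sum_{j=1}^5x_j+d\Big),\qquad x_i\in\mathbb R^3 .$$
For $a_i>0$ and $\eta>0$, Assumption 2 holds with $\mu=2\min_ia_i+\eta$ and $\theta=2\max_ia_i+6\eta$. Theorem 1 therefore applies whenever a bound $M$ is known.

Let all links have the same error rate. The threshold is then $1/(2\nu)$, where $\nu$ is the value of (2) with unit lengths.

| Network | $\nu$ | Threshold |
|---|---|---|
| Path or star | 8 | 6.25% |
| Complete bipartite graph $K_{2,3}$ | 6 | 8.33% |
| Directed ring, ring, or complete graph | 5 | 10% |

In a tree every link is a cut, so $\nu=2(N-1)$. In any network the cuts $\partial\{i\}$ are disjoint, so $\nu\ge N$, and a Hamiltonian cycle gives equality. In $K_{2,3}$, the links entering and leaving the three vertices of degree two form six disjoint cuts, and $y_e=1/2$ is feasible.

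Thus a directed ring tolerates the same error rate as the complete graph. In both, an adversary with rate $1/(2N)$ can silence the players one after another. The threshold is sharp for the class of Assumptions 1–3. It need not be sharp if the players know that their costs are quadratic.

## 6. Conclusions

For strongly monotone Lipschitz games on a known synchronous network, the possibility of exponential NE seeking under adversarial bit errors depends on one number, the noise length $\Lambda(\delta)$. Below $1/2$, any positive bandwidth suffices. From $1/2$ on, no finite bandwidth does.

The algorithms establish what is possible and are not tuned for practice: their constants are large and their decoders use exhaustive search. The lower bound uses game mappings that are only Lipschitz. Efficient decoders, the best constant in Theorem 1, and the threshold for smoother games are left open.

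## 7. Appendix

### Proof of Lemma 4

**Step 1.** *At least $2\alpha L$ steps are good.*

Call a link *clean* in a block if at most a fraction $1/2-\varepsilon$ of that block is flipped on it. By (3), link $e$ is unclean in at most a fraction $(\delta_e+3\varepsilon)/(1/2-\varepsilon)$ of the blocks.

Call a block *connected* if its clean links form a strongly connected graph on $\mathcal V$. In any other block, the unclean links contain some $\partial S$ and have total $y$-weight at least one. Averaging this weight shows that at least a fraction $4\alpha$ of the blocks are connected.

Call a step *good* if it contains at least $N$ connected blocks. The fraction of good steps is at least $4\alpha-N/W\ge2\alpha$.

In a connected block, the set of players holding a given true pair grows, unless it is already $\mathcal V$. So at the end of a good step every player holds all true pairs.

**Step 2.** *At least $\alpha L/2$ steps are successful,* meaning that every player keeps the true history of every other player.

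Let $G_s$ be the number of good steps up to $s$, minus $\alpha s$. Call $s\ge1$ a *record* if $G_s\ge G_a$ for all $0\le a<s$. The running maximum of $G$ grows only at records, and by at most one each time. Since $G_L\ge\alpha L$, there are at least $\alpha L$ records.

At a record, every true history is plausible for every receiver, by Step 1. By Lemma 3, a given receiver has more than $\ell_2$ plausible words for a given sender in at most $2\ell_1L/(\alpha\ell_2)$ steps. Over all pairs this excludes at most $\alpha L/2$ steps.

**Step 3.** *Requests lost through overflows.*

Suppose the lemma fails. Then after every step there is a first unannounced node on the true path, which we call the *frontier*. A node remains the frontier until it is announced. At each successful step the owner of the frontier requests it. Call these requests *true*. There are at least $\alpha L/2$ of them.

A *stay* is a period that a node spends in a register. A true request is *lost* if it is rejected, or if it is counted in a stay that ends because the counter reaches zero.

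Fix a node $v$. In a stay of the latter kind, the counter returns to zero after the true requests and while $v$ is still the frontier. So during that time it is decreased at least as often as true requests increased it. An overflow of the owner can reject a request for $v$ or decrease the counter of $v$, but not both. Hence the number of lost requests for $v$ is at most the number of its owner's overflows while $v$ is the frontier.

Different nodes are the frontier at different steps. Each overflow removes $K$ counter units, and a player adds at most $PL$ units in all. The total number of lost requests is therefore at most
$$NPL/K\le\alpha L/8.$$

**Step 4.** *The remaining requests.*

Every other true request is counted in a stay that ends in an announcement or continues after step $L$. Let $v_0,\dots,v_{D-1}$ be the internal nodes of the true path. Each has at most one such stay, because announced nodes are never requested.

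Suppose that of $v_d$ starts at the end of step $s_d$, with unary value $a_d$. Its description has at most $(a_d+c_0)/b+1$ pieces. One piece is emitted per step, so the stay receives at most that many true requests.

For $d\ge N$, the node $v_{d-N}$ was announced in step $s_d-a_d$, which is later than $s_{d-N}$. So the intervals $[s_d-a_d,s_d]$ belonging to one player are disjoint, and $\sum_da_d\le NL$. Since $D\le\alpha L/8\le L$, the number of these requests is at most
$$\frac{NL+c_0D}b+D\le\frac{\alpha L}4 .$$

With Step 3, there are at most $3\alpha L/8$ true requests. This contradicts Step 2. ∎

### Proof of Lemma 7

We use induction on $r$. A bound for deterministic protocols extends to protocols with private and shared random bits by averaging. Labels below level $(r+1)N$ may be treated as private random bits, so all variables are finite.

For $r=0$, one of the first $N$ levels belongs to another player. A guess is therefore correct with probability at most $1/Q_1$.

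Let $r\ge1$, and let $\Pi$ be the bits written in the first turn. Let $Y$ be the labels on the first $N$ levels, and $Y'$ the part of $Y$ owned by the players who may write in that turn. For a node $v$ at depth $N$, let $A_v$ be the labelling of the subtree rooted at $v$. Let $v^*$ be the node at depth $N$ on the true path.

The $A_v$ are independent of each other and of $Y$. Hence the mutual informations satisfy
$$\sum_vI(A_v;\Pi\mid Y'=y')\le m_1\quad\text{for every }y'.$$
Given $Y'$, the remaining labels in $Y$ are independent of $(\Pi,(A_v)_v)$. They include a whole level, so $\Pr(v^*=v\mid Y')\le1/Q_1$ for each $v$. It follows that $I(A_{v^*};\Pi\mid Y)\le m_1/Q_1$.

The labelling $A_{v^*}$ is uniform and independent of $Y$. So for $Z=(\Pi,v^*)$ we have $I(A_{v^*};Z)\le m_1/Q_1$. By Pinsker's inequality, replacing $A_{v^*}$ by an independent uniform labelling changes the law of $(Z,A_{v^*})$ by at most $\sqrt{m_1/Q_1}$ in total variation.

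Each event $\{Z=z\}$ is an intersection of conditions on the labels of single players. Given $Z$ and $A_{v^*}$, the players' full labellings are therefore independent. The law of each depends only on $Z$ and that player's part of $A_{v^*}$.

We now obtain a protocol with $r-1$ turns for the tree with arities $Q_2,Q_3,\ldots$. The players draw $Z$ with shared randomness and treat their input as $A_{v^*}$. Each privately draws the rest of its labels from the conditional law, arbitrarily if that law is undefined. They then run turns $2,\dots,r$.

The success probability falls by at most $\sqrt{m_1/Q_1}$. The induction hypothesis completes the proof. ∎

## References

Braverman, M., & Efremenko, K. (2017). List and unique coding for interactive communication in the presence of adversarial noise. *SIAM J. Comput.*, 46(1), 388–428.

Braverman, M., & Rao, A. (2014). Toward coding for maximum errors in interactive communication. *IEEE Trans. Inf. Theory*, 60(11), 7248–7255.

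Chen, Z., Ma, J., Liang, S., & Li, L. (2021). Distributed Nash equilibrium seeking under quantization communication. arXiv:2106.16002.

De Persis, C., & Tesi, P. (2015). Input-to-state stabilizing control under denial-of-service. *IEEE Trans. Autom. Control*, 60(11), 2930–2944.

Feng, S., Cetinkaya, A., Ishii, H., Tesi, P., & De Persis, C. (2021). Networked control under DoS attacks: Tradeoffs between resilience and data rate. *IEEE Trans. Autom. Control*, 66(1), 460–467.

Gadjov, D., & Pavel, L. (2019). A passivity-based approach to Nash equilibrium seeking over networks. *IEEE Trans. Autom. Control*, 64(3), 1077–1092.

Ghaffari, M., & Haeupler, B. (2014). Optimal error rates for interactive coding II: Efficiency and list decoding. In *Proc. FOCS*.

Goemans, M. X., & Bertsimas, D. J. (1993). Survivable networks, linear programming relaxations and the parsimonious property. *Math. Program.*, 60, 145–166.

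Gupta, M., Guruswami, V., & Zhang, R. Y. (2023). Binary error-correcting codes with minimal noiseless feedback. In *Proc. STOC*.

Gupta, M., & Zhang, R. Y. (2022). The optimal error resilience of interactive communication over binary channels. In *Proc. STOC*.

Hoza, W. M., & Schulman, L. J. (2016). The adversarial noise threshold for distributed protocols. In *Proc. SODA*.

Miltersen, P. B., Nisan, N., Safra, S., & Wigderson, A. (1998). On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57(1), 37–49.

Misra, J., & Gries, D. (1982). Finding repeated elements. *Sci. Comput. Program.*, 2(2), 143–152.

Nekouei, E., Nair, G. N., & Alpcan, T. (2016). Performance analysis of gradient-based Nash seeking algorithms under quantization. *IEEE Trans. Autom. Control*, 61(12), 3771–3783.

Ren, Z., Jiang, C., Wang, L., Liu, Y., & Ding, K. (2026). Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels. arXiv:2608.12022.

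Schulman, L. J. (1996). Coding for interactive communication. *IEEE Trans. Inf. Theory*, 42(6), 1745–1756.

Sen, P., & Venkatesh, S. (2008). Lower bounds for predecessor searching in the cell probe model. *J. Comput. Syst. Sci.*, 74(3), 364–385.

Spencer, J., & Winkler, P. (1992). Three thresholds for a liar. *Combin. Probab. Comput.*, 1(1), 81–93.

Ye, M., & Hu, G. (2017). Distributed Nash equilibrium seeking by a consensus based approach. *IEEE Trans. Autom. Control*, 62(9), 4811–4818.
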